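# Sharp bounds on nonparametric variable importance under transformations of the outcome

Claude

*Autonomous unpublished manuscript*

## Abstract

The importance of a group of features is often measured by the nonparametric $R^2$ lost when the group is left out. This measure is unaffected by linear transformations of the outcome, but outcomes are routinely logged, rank-normalized or dichotomized. We ask how far such a choice can move it. We find the exact limits when, on some scale, the outcome is a sum of independent log-concave contributions. Relative to that scale, no transformation can reduce a group's share of the explained variance, or the unexplained fraction of the variance, by more than a factor of five. A ratio $r$ between two importances can become at most $(1+2\sqrt r)^2$. These bounds hold for any number of features, are attained in the limit by Box–Cox transformations, and have versions for dependent features. They follow from a sharp bound on the maximal correlation between a log-concave sum and one of its terms. We also determine when the importance ranking in a linear model with independent features is immune to monotone transformations.

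**Keywords:** log-concavity; maximal correlation; nonparametric $R^2$; transformation models; variable importance.

## 1 Introduction

Consider a feature vector $X=(X_1,\ldots,X_p)$ and a real outcome $Y$ with finite, positive variance. For $s\subseteq\{1,\ldots,p\}$, let $X_s$ collect the features indexed by $s$ and $X_{(-s)}$ the others, and write

$$\mu(x):=E(Y\mid X=x),\qquad \mu_s(x):=E\big(Y\mid X_{(-s)}=x_{(-s)}\big). \tag{1}$$

Williamson et al. (2017) developed efficient inference for the importance measure

$$\psi_s:=\frac{E\{\mu(X)-\mu_s(X)\}^2}{\operatorname{var}(Y)}. \tag{2}$$

Their Theorem 2 shows that $\psi_s$ is unchanged by invertible transformations of individual features and by linear transformations of $Y$. They motivate that result partly by the practice of normalizing an outcome with a monotone map. Such maps are usually nonlinear, so the theorem does not cover them. If one analyst studies $Y$ and another studies $g(Y)$, how different can their conclusions be, even with unlimited data?

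Earlier work on the scale of the outcome either (a) replaces (2) by an invariant measure or (b) keeps a variance-based measure and studies special cases. The first category includes Borgonovo et al. (2014), Azadkia and Chatterjee (2021), and the divergence-based rankings of Butucea et al. (2026). In the second, Saltelli and Sobol' (1995) examine how passing to ranks alters a sensitivity analysis, and Breiman and Friedman (1985) choose transformations to maximize $R^2$. Cousin et al. (2019) give conditions under which dispersing an input raises its importance in additive or multiplicative models. We know of no previous sharp bounds on the effect of an arbitrary $g$ on (2) over a nonparametric class.

The closest mathematical results concern the maximal correlation between $V$ and $U+V$, for independent $U$ and $V$. It is known exactly for sums of identically distributed terms (Dembo et al., 2001) and for stable laws (Bryc et al., 2005). When $U$ is Gaussian, Klartag and Ordentlich (2024) bound it using the Poincaré constant of $V$. The contribution of a feature need not have any of these forms. We obtain the optimal bound over all log-concave $U$ and use it to answer the question above.

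Section 2 contains the results. Section 3 shows that the bounds are attained and examines their conditions, and Section 4 concludes. Proofs are in the Supplementary material.

## 2 Variable importance on a transformed scale

### 2.1 Parameter of interest

A *transformation* is any Borel function $g$ with $0<\operatorname{var}g(Y)<\infty$. It need not be monotone unless we say so. We denote by $\psi_s(g)$ the measure (2) for the outcome $g(Y)$, by $\phi_s(g)$ its numerator, and by $R^2(g):=\psi_{\{1,\ldots,p\}}(g)$ the explained fraction of variance. We omit $g$ when it is the identity.

In an unrestricted model, a feature can go from irrelevant to almost decisive. Let $X$ be a fair random sign and $Y=X\eta$, where $\eta$ is independent of $X$ and equals $\delta$ with probability $1-\delta$ and $\delta-1$ otherwise. Then $\psi_1=0$, while $\psi_1(\operatorname{sign})=(1-2\delta)^2$. We therefore assume throughout that, on a reference scale, the features act only through the mean:

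$$Y=\mu(X)+\epsilon,\qquad \epsilon\text{ independent of }X. \tag{3}$$

The reference scale need not be observed. For example, logistic regression is the case of linear $\mu$, logistic $\epsilon$ and recorded outcome $1\{Y>0\}$.

Our main example is the additive model

$$Y=f_1(X_1)+\cdots+f_p(X_p)+\epsilon,\qquad X_1,\ldots,X_p,\epsilon\text{ independent}. \tag{4}$$

For this model, let $U_s:=\sum_{j\in s}f_j(X_j)$ and $q_s(\lambda):=(Ee^{\lambda U_s})^2/Ee^{2\lambda U_s}$, and define $q_0$ likewise from $\epsilon$. For $\lambda\ne0$, the increasing map $g_\lambda(y):=(e^{\lambda y}-1)/\lambda$ gives the power transformation of $e^Y$ (Box and Cox, 1964). Since $e^{\lambda Y}$ is a product of independent factors, direct calculation gives

$$\psi_s(g_\lambda)=\frac{q_0(\lambda)\{1-q_s(\lambda)\}}{1-q_0(\lambda)q_1(\lambda)\cdots q_p(\lambda)}\qquad\text{whenever }Ee^{2\lambda Y}<\infty. \tag{5}$$

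### 2.2 A variance inequality for log-concave sums

A distribution is *log-concave* if it has a log-concave density or is a point mass. Examples are the normal, logistic, uniform, exponential, Laplace and Gumbel laws. The class is closed under convolution and marginalization (Saumard and Wellner, 2014).

Let $C_b^1$ denote the bounded functions with bounded continuous derivative. We say that $V$ satisfies a Poincaré inequality with constant $c^2$ if

$$\operatorname{var}K(V)\le c^2\,E\{K'(V)^2\}\qquad\text{for all }K\in C_b^1. \tag{6}$$

**Lemma 1.** *Let $V$ have log-concave density $f$, distribution function $F$ and variance $\tau^2$. Then $\tau f\ge F(1-F)$, and (6) holds with $c=2\tau$.*

Bobkov (1999) proved (6) with $c^2=12\tau^2$. We need the best constant, so we include a proof, without claiming priority. It compares $V$ with the logistic law, whose Poincaré constant is 4 (Barthe et al., 2013).

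The next lemma is the main technical step. It supplies an integration-by-parts formula in which the variances of both weights are controlled together.

**Lemma 2.** *Let $U$ have variance $\sigma^2$ and density $e^{-W}$ on a compact interval, where $W$ is smooth and convex. For every $z>0$ there are smooth functions $h$ and $k$, with $m:=Eh(U)\in(0,1)$, such that:*

*(a) $E\{G'(U)h(U)\}=E\{G(U)k(U)\}$ for every continuously differentiable $G$;*

*(b) $\operatorname{var}h(U)+z^{-1}\operatorname{var}k(U)=m(1-m)$;*

*(c) $m/(1-m)^2\ge z\sigma^2$.*

As $z\to0$, the function $h/z$ tends to the Stein kernel of $U$ (Stein, 1986). Second-moment bounds for that kernel are known from the moment-map approach to log-concave measures (see arXiv:2612.30976). Our proof establishes a sharp bound of this kind at every $z$. Its first step extends the fact that truncation reduces the variance of a log-concave law (e.g., Heckman and Honoré, 1990).

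To state the resulting inequality, define

$$B(r):=(1+2\sqrt r)^2 .$$

By the Cauchy–Schwarz inequality, $B(r)\le5(1+r)$, with equality at $r=4$.

**Theorem 1.** *Let $U$ be log-concave with variance $\sigma^2>0$, and let $V$ be independent of $U$ and satisfy (6). Whenever $G(U+V)$ is square integrable,*

$$\operatorname{var}G(U+V)\le\Big(1+\frac c\sigma\Big)^2E\big[\operatorname{var}\{G(U+V)\mid V\}\big]. \tag{7}$$

*If $V$ is log-concave with variance $\tau^2$, the factor can be taken to be $B(\tau^2/\sigma^2)$.*

Write $\rho$ and $\rho_{\max}$ for the ordinary and maximal correlations of $V$ and $U+V$. In the log-concave case, the theorem gives

$$\frac{1-\rho^2}{5}\;\le\;\Big(\frac{\sigma}{\sigma+2\tau}\Big)^2\;\le\;1-\rho_{\max}^2\;\le\;1-\rho^2. \tag{8}$$

For Gaussian $U$, Theorem 1.1 of Klartag and Ordentlich (2024) gives (7) with the smaller factor $1+c^2/\sigma^2$. That factor does not extend to log-concave $U$. By Theorem 3 below, the middle inequality in (8) is an equality, for every $\sigma$ and $\tau$, when $V$ and $-U$ are exponential.

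### 2.3 Bounds valid for every transformation

For disjoint sets $s$ and $t$, consider the following conditions. "Constant variance" means that the conditional variance is nonrandom.

- **(A1)** Given $X_{(-s)}$, the law of $\mu(X)$ is log-concave with constant variance.
- **(A2)** Given $X_{(-(s\cup t))}$, the law of $\mu_s(X)$ is log-concave with constant variance.
- **(A3)** The law of $\mu(X)-\mu_s(X)$ given $X_{(-s)}$ does not depend on $X_t$.

These conditions allow dependent features. Suppose, for example, that $\mu$ is linear, $X_{(-1)}$ is any log-concave vector, and $X_1$ is a linear function of $X_{(-1)}$ plus an independent log-concave error. Then all three hold with $s=\{1\}$ and $t=\{2,\ldots,p\}$.

**Theorem 2.** *Assume (3) and (A1), and let $g$ be any transformation.*

*(a) If $\epsilon$ is log-concave and nondegenerate, then*
$$\psi_s(g)\le1-\frac1{B\{\psi_s/(1-R^2)\}}.$$

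*(b) If $\psi_s>0$ and (A2) holds, then, whatever the law of $\epsilon$,*
$$\psi_{s\cup t}(g)\le C\,\frac{\psi_{s\cup t}}{\psi_s}\,\psi_s(g)$$
*for a universal constant $C$.*

*(c) If $\psi_s>0$ and both (A2) and (A3) hold, then we may take $C=5$. More precisely,*
$$\psi_{s\cup t}(g)\le B\Big(\frac{\psi_{s\cup t}-\psi_s}{\psi_s}\Big)\,\psi_s(g).$$

In the additive model, the bounds apply to all groups at once.

**Corollary 1.** *Suppose that (4) holds with every summand log-concave and $\epsilon$ nondegenerate. Let $g$ be any transformation.*

*(a) For every $s$, $\psi_s(g)\le1-1/B\{\psi_s/(1-R^2)\}$. In particular, $1-R^2(g)\ge(1-R^2)/5$.*

*(b) If $\psi_s>0$, then*
$$\psi_s(g)\ge\frac{R^2(g)}{B\{(R^2-\psi_s)/\psi_s\}}\ge\frac15\,\frac{\psi_s}{R^2}\,R^2(g).$$

*(c) If $s$ and $t$ are disjoint and $\psi_s,\psi_t>0$, then $\psi_t(g)\le B(\psi_t/\psi_s)\,\psi_s(g)$.*

*(d) For $s$ and $t$ as in (c), suppose that $\psi_t(\tilde g)=\kappa\,\psi_s(\tilde g)>0$ for some transformation $\tilde g$ and some $\kappa>1$. Then*
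$$\psi_t(g)\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+3}\Big)^2\psi_s(g).$$

Part (a) limits inflation. It implies $\psi_s(g)\le4\{\psi_s/(1-R^2)\}^{1/2}$, so at a fixed noise level a small importance can grow at most to the order of its square root. Part (b) limits dilution: every group keeps at least one fifth of its share of the explained variance. By part (c), two equally important groups can be separated by at most a factor of nine.

Part (d) can be used without knowing which scale is additive. For instance, a group that is 25 times as important as another on one scale is at least one quarter as important on every scale.

### 2.4 Invariance of the ranking

These bounds leave room for rankings to be reversed. To exclude reversals we compare whole distributions. One variable is *at least as dispersed* as another if its quantile function minus the other's is nondecreasing (Bickel and Lehmann, 1979). Log-concavity is not needed in this subsection.

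**Lemma 3.** *In model (4), suppose that $U_{s\setminus t}$ is at least as dispersed as $U_{t\setminus s}$. Then $\psi_s(g)\ge\psi_t(g)$ for every monotone transformation $g$.*

The link between dispersion and informativeness goes back to Lehmann (1988). For exponential $g$, the lemma also follows from the calculations of Cousin et al. (2019).

Now fix the laws of independent variables $X_1,\ldots,X_p,\epsilon$, and let $Y=\beta^\top X+\epsilon$. Call the pair $(s,t)$ *reversible* if $\psi_s-\psi_t$ and $\psi_s(g)-\psi_t(g)$ have strictly opposite signs for some $\beta\in[0,\infty)^p$ and some increasing transformation $g$.

**Theorem 3** is stated with the examples in Section 3.1. The ranking result is the following.

**Theorem 4.** *Suppose that each $X_j$ has mean zero and variance one, and that $X_1,\ldots,X_p,\epsilon$ have moment generating functions finite near zero.*

*(a) No pair of single features is reversible if and only if the features are identically distributed.*

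*(b) For $p\ge3$, no pair of groups is reversible if and only if all features are normal.*

Thus, for independent features of any common shape, nonnegative standardized coefficients determine the ranking of single features on every monotone scale. For groups, only normal features give the same guarantee.

## 3 Examples

### 3.1 Features skewed in opposite directions

Let $X_1,X_2,\eta$ be independent standard exponential variables, centered to have mean zero. For positive $\beta_0,\beta_1,\beta_2$, set

$$Y=\beta_1X_1-\beta_2X_2+\epsilon,\qquad\epsilon=-\beta_0\eta. \tag{9}$$

This family realizes all positive values of $(\psi_1,\psi_2,1-R^2)$ that sum to one.

**Theorem 3.** *In model (9), take $g=g_\lambda$ and let $\lambda\uparrow1/(2\beta_1)$. In the limit, equality holds in the first inequality of Corollary 1(a) with $s=\{1\}$, in the first inequality of (b) with $s=\{2\}$, and in (c) with $s=\{2\}$ and $t=\{1\}$. Neither occurrence of the constant 5 in the corollary can be improved, and (d) cannot be improved for any $\kappa$.*

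The proof shows that, when $\beta_0\le\beta_2$, the ratio $\psi_1(g_\lambda)/\psi_2(g_\lambda)$ ranges between $1/B(\psi_2/\psi_1)$ and $B(\psi_1/\psi_2)$. This interval always contains one. Hence no margin on the additive scale is large enough, by itself, to protect a ranking. Table 1 shows that substantial changes occur well before the limit.

**Table 1:** Importances computed from (5) in model (9), with $\beta_0=\beta_1=\beta_2=1$.

| Scale | $\psi_1(g)$ | $\psi_2(g)$ | Ratio |
|---|---|---|---|
| $\lambda=-0.2$ | 0.179 | 0.403 | 4/9 |
| identity | 0.333 | 0.333 | 1 |
| $\lambda=0.2$ | 0.534 | 0.237 | 9/4 |
| $\lambda\uparrow0.5$ | 0.889 | 0.099 | 9 |

### 3.2 Settings outside the conditions

Log-concavity cannot simply be dropped. Let $Y=X_1+X_2+\epsilon$ with independent terms, where $X_2$ is a fair random sign and $X_1,\epsilon$ are uniform on $[-1/4,1/4]$. Then $\operatorname{sign}(Y)=X_2$. So $\psi_1(\operatorname{sign})=0$ and $R^2(\operatorname{sign})=1$, although $\psi_1>0$ and $R^2<1$.

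Nor can constant variance in Theorem 2(b) be replaced by joint log-concavity of the features. Let $X$ have the log-concave density proportional to

$$\exp\Big\{-\frac{x_2^2}{2(1-x_3)}\Big\}\qquad\text{on }|x_1|<x_3<1,$$

and let $Y=S+\epsilon$, with $S=X_1+X_2$ and normal $\epsilon$. The density of $X_3$ is proportional to $x\sqrt{1-x}$. Given $X_3$, the variables $X_1\sim\text{Uniform}(-X_3,X_3)$ and $X_2\sim N(0,1-X_3)$ are independent. It follows that $\psi_1/R^2=8/35$. As $\lambda\to\infty$,

$$E\operatorname{var}(e^{\lambda S}\mid X_{(-1)})\le E\big\{\lambda^2X_3^2\,e^{2\lambda X_3+2\lambda^2(1-X_3)}\big\}=O(\lambda^{-6}e^{2\lambda^2}).$$

On the other hand, $\operatorname{var}(e^{\lambda S})\ge Ee^{2\lambda^2(1-X_3)}-e^{\lambda^2+2\lambda}$, which is of order $\lambda^{-4}e^{2\lambda^2}$. The quotient of these two quantities is $\psi_1(g_\lambda)/R^2(g_\lambda)$, so the share of $X_1$ tends to zero.

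## 4 Conclusion

We have determined how far a transformation of the outcome can inflate, dilute or reorder $R^2$-based importances in log-concave additive models. The limits depend only on the importances on the additive scale, and they are reached by exponential features skewed in opposite directions.

The bounds hold for all transformations simultaneously. A valid upper confidence limit for $\psi_s/(1-R^2)$ or $\psi_t/\psi_s$ therefore yields one for $\psi_s(g)$ or $\psi_t(g)/\psi_s(g)$, even if $g$ is chosen after seeing the data.

We have not found the best constant in Theorem 2(b), where the shape of a group's contribution may vary with the other features. Our proof gives $C=3864$, and Theorem 3 shows that $C\ge5$.

## References

M. Azadkia and S. Chatterjee. A simple measure of conditional dependence. *The Annals of Statistics*, 49:3070–3102, 2021.

F. Barthe, C. Bianchini, and A. Colesanti. Isoperimetry and stability of hyperplanes for product probability measures. *Annali di Matematica Pura ed Applicata*, 192:165–190, 2013.

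P. Bickel and E. Lehmann. Descriptive statistics for nonparametric models IV. Spread. In *Contributions to Statistics*, pages 33–40. Reidel, 1979.

S. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *The Annals of Probability*, 27:1903–1921, 1999.

E. Borgonovo, S. Tarantola, E. Plischke, and M. Morris. Transformations and invariance in the sensitivity analysis of computer experiments. *Journal of the Royal Statistical Society B*, 76:925–947, 2014.

G. Box and D. Cox. An analysis of transformations. *Journal of the Royal Statistical Society B*, 26:211–252, 1964.

L. Breiman and J. Friedman. Estimating optimal transformations for multiple regression and correlation. *Journal of the American Statistical Association*, 80:580–598, 1985.

W. Bryc, A. Dembo, and A. Kagan. On the maximum correlation coefficient. *Theory of Probability and its Applications*, 49:132–138, 2005.

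C. Butucea, J.-F. Delmas, A. Dutfoy, and A. Schoonaert. The Csiszár order for ranking the importance of input random variables. arXiv:2611.25994, 2026.

A. Cousin, A. Janon, V. Maume-Deschamps, and I. Niang. On the consistency of Sobol indices with respect to stochastic ordering of model parameters. *ESAIM: Probability and Statistics*, 23:387–408, 2019.

A. Dembo, A. Kagan, and L. Shepp. Remarks on the maximum correlation coefficient. *Bernoulli*, 7:343–350, 2001.

J. Heckman and B. Honoré. The empirical content of the Roy model. *Econometrica*, 58:1121–1149, 1990.

B. Klartag and O. Ordentlich. The strong data processing inequality under the heat flow. arXiv:2406.03427, 2024.

E. Lehmann. Comparing location experiments. *The Annals of Statistics*, 16:521–533, 1988.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, 30:307–358, 2007.

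*Presenting a simple proof of the KLS theorem via the moment map.* arXiv:2612.30976, 2026.

A. Saltelli and I. Sobol'. About the use of rank transformation in sensitivity analysis of model output. *Reliability Engineering and System Safety*, 50:225–239, 1995.

A. Saumard and J. Wellner. Log-concavity and strong log-concavity: a review. *Statistics Surveys*, 8:45–114, 2014.

C. Stein. *Approximate Computation of Expectations*. Institute of Mathematical Statistics, 1986.

B. Williamson, P. Gilbert, N. Simon, and M. Carone. Nonparametric variable importance assessment using machine learning techniques. *UW Biostatistics Working Paper Series*, 422, 2017.

## Supplementary material

### Proofs of lemmas and theorems

We write sd for standard deviation.

**Proof of Lemma 1.** The profile $I:=f\circ F^{-1}$ is positive and concave on $(0,1)$, because $I'=(\log f)'\circ F^{-1}$ is nonincreasing. Let $\Gamma(x,y):=\min(x,y)-xy$. For Lipschitz $K$ and $\Phi:=K\circ F^{-1}$, Hoeffding's covariance identity gives

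$$\operatorname{var}K(V)=\int_0^1\!\!\int_0^1\Gamma(x,y)\Phi'(x)\Phi'(y)\,dx\,dy,\qquad\Phi'=\frac{K'\circ F^{-1}}{I}. \tag{10}$$

Fix $x_0\in(0,1)$, and let $\ell(x)=a^2(1-x)+b^2x$, with $a,b\ge0$, be a supporting line of $I$ at $x_0$. Since $\ell\ge I$, identity (10) with $K(v)=v$ gives $\tau\ge\tau_\ell$, the standard deviation of a law with profile $\ell$.

We claim that $\tau_\ell(a+b)^2\ge1$. This product is unchanged by rescaling or reflecting $\ell$, so assume $a\ge b$.

- If $a=b$, the law is uniform and the product is $4/\sqrt{12}>1$.
- If $b=0$, the law is exponential and the product is 1.
- Otherwise, rescale so that $a^2-b^2=1$ and write $b/a=e^{-2\theta}$. The law is then standard exponential truncated to $[0,4\theta]$. We have $(a+b)^2=\coth\theta$ and, since $\theta\le\sinh\theta$,
$$\tau_\ell^2=1-\frac{\theta^2}{\sinh^2\theta\cosh^2\theta}\ge\tanh^2\theta .$$

This proves the claim. By Cauchy–Schwarz, $\ell(x_0)\ge(a+b)^2x_0(1-x_0)$. Hence $\tau I(x_0)\ge x_0(1-x_0)$, which is the first assertion.

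Now put $w(x):=\{x(1-x)\}^{-3/2}$, so that $\int_0^1\Gamma(x,y)w(y)\,dy=4\{x(1-x)\}^{1/2}$. Inserting

$$2\Phi'(x)\Phi'(y)\le\Phi'(x)^2\frac{w(y)}{w(x)}+\Phi'(y)^2\frac{w(x)}{w(y)}$$

into (10) gives

$$\operatorname{var}K(V)\le4\int_0^1x^2(1-x)^2\Phi'(x)^2dx\le4\tau^2E\{K'(V)^2\}.\qquad\square$$

**Proof of Lemma 2.** Let $f=e^{-W}$ be supported on $[a,b]$, and define

$$H\eta:=(W'\eta-\eta')'=-f^{-1}(f\eta')'+W''\eta .$$

Because $W''+z>0$, the following maximum principle holds on every subinterval: if $(H+z)\eta\ge0$ and $\eta\ge0$ at the endpoints, then $\eta\ge0$. Indeed, $(H+z)\eta$ would be negative at a negative interior minimum. Consequently, for each $J=[\alpha,\beta]\subseteq[a,b]$ with $\alpha<\beta$, the problem

$$(H+z)h_J=z,\qquad h_J(\alpha)=h_J(\beta)=0 \tag{11}$$

has a unique, smooth solution. It satisfies $0\le h_J\le1$, the upper bound following from $(H+z)(1-h_J)=W''\ge0$. Set

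$$k_J:=W'h_J-h_J'=-(fh_J)'/f,\qquad m_J:=E\{h_J(U)\mid U\in J\}.$$

Equation (11) says that $k_J'=z(1-h_J)$.

We take $h,k,m$ to be these objects for $J=[a,b]$. Then $0<m<1$, since $h$ is neither identically 0 nor identically 1. Part (a) is integration by parts. Applying it with $G=1$ and $G=k$ gives $Ek=0$ and $Ek^2=zE\{h(1-h)\}$, which proves (b). Here and below, functions inside expectations are evaluated at $U$. We prove (c) in three steps.

*Step 1: $m_J\le m$ for every $J$.* Fix $\beta$, write $h_\alpha,k_\alpha$ for the functions associated with $[\alpha,\beta]$, and let

$$e(\alpha):=h_\alpha'(\alpha)=-k_\alpha(\alpha)\ge0 .$$

We first show that $e$ is nonincreasing. For $0<\delta<\beta-\alpha$ and $u\in[\alpha,\beta-\delta]$, put $d(u):=k_{\alpha+\delta}(u+\delta)-k_\alpha(u)$. Then

$$d'(u)=z\{h_\alpha(u)-h_{\alpha+\delta}(u+\delta)\},$$

so $d'(\alpha)=0$ and $d'(\beta-\delta)\ge0$. By the definition of $k_J$ and the convexity of $W$,

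$$zd(u)-\frac{(fd')'(u)}{f(u)}=z\{W'(u+\delta)-W'(u)\}\,h_{\alpha+\delta}(u+\delta)\ge0 .$$

Multiply by $fd_-$, where $d_-:=\max(-d,0)$, and integrate by parts:

$$-z\int d_-^2f\;\ge\;\big[fd'd_-\big]_\alpha^{\beta-\delta}+\int_{\{d<0\}}(d')^2f\;\ge\;0 .$$

Thus $d\ge0$. In particular, $e(\alpha)-e(\alpha+\delta)=d(\alpha)\ge0$.

Next let $M(\alpha):=\int_\alpha^\beta h_\alpha f$. Let $\eta$ solve $(H+z)\eta=0$ with $\eta(a)=1$ and $\eta(\beta)=0$. By uniqueness, $\eta$ has no zero in $[a,\beta)$, and $h_\alpha=h_a-\{h_a(\alpha)/\eta(\alpha)\}\eta$. Hence $h_\alpha$ depends smoothly on $\alpha$. Its derivative $\dot h$ with respect to $\alpha$ satisfies

$$(H+z)\dot h=0,\qquad\dot h(\alpha)=-e(\alpha),\qquad\dot h(\beta)=0 .$$

Green's identity gives

$$zM'(\alpha)=\int_\alpha^\beta\dot h\,\{(H+z)h_\alpha\}f=f(\alpha)\dot h(\alpha)h_\alpha'(\alpha)=-f(\alpha)e(\alpha)^2 .$$

Since $0\le h_\alpha\le1$, we have $M(\alpha)\to0$ as $\alpha\uparrow\beta$. Therefore

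$$m_{[\alpha,\beta]}=z^{-1}E\{e(U)^2\mid\alpha\le U\le\beta\},$$

which is nonincreasing in $\alpha$ because $e^2$ is. The same argument applied to $-U$ shows that $m_{[\alpha,\beta]}$ is nondecreasing in $\beta$. This proves Step 1.

*Step 2: a second-moment bound.* Fix $y\in(0,1)$. The set $\{h>y\}$ is a countable union of disjoint open intervals. On the closure $J$ of any one of them, $w:=(h-y)/(1-y)$ vanishes at both endpoints and satisfies

$$(H+z)w=z-\frac{yW''}{1-y}\le z .$$

The maximum principle gives $w\le h_J$ on $J$. Summing over the intervals and using Step 1,

$$E(h-y)_+\le m(1-y)P(h>y).$$

Integration over $y\in(0,1)$ yields $\tfrac12Eh^2\le m\big(m-\tfrac12Eh^2\big)$, that is,

$$Eh^2\le\frac{2m^2}{1+m}. \tag{12}$$

*Step 3: dependence on $z$.* With zero boundary conditions, $H$ is a regular Sturm–Liouville operator, self-adjoint on $L_2(f)$, with eigenvalues $0<\nu_1<\nu_2<\cdots$. Let $a_i$ be the coefficients of the constant function 1 in its orthonormal eigenbasis. Since $h=z(H+z)^{-1}1$,

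$$m(z)=\sum_ia_i^2\frac z{\nu_i+z},\qquad Eh^2=\sum_ia_i^2\Big(\frac z{\nu_i+z}\Big)^2 .$$

Differentiating and using (12),

$$zm'(z)=m-Eh^2\ge\frac{m(1-m)}{1+m}.$$

This says that the derivative of $\log\{m/(1-m)^2\}$ is at least $1/z$. Hence $m/\{z(1-m)^2\}$ is nondecreasing in $z$. Its limit as $z\downarrow0$ is $\sum_ia_i^2/\nu_i=E(H^{-1}1)$.

Finally, the Stein kernel $\zeta(u):=f(u)^{-1}\int_u^b(x-EU)f(x)\,dx$ vanishes at $a$ and $b$ and satisfies $W'\zeta-\zeta'=u-EU$. Thus $\zeta=H^{-1}1$. Since $E\zeta=\sigma^2$, part (c) follows. □

**Proof of Theorem 1.** If $c=0$, then $V$ is constant and there is nothing to prove. Let $c>0$, and suppose first that $U$ is as in Lemma 2 and $G\in C_b^1$. Define

$$\bar G(v):=EG(U+v),\qquad D(v):=\operatorname{sd}G(U+v),\qquad\mathcal E:=E\{D(V)^2\}.$$

Let $\gamma:=\sigma/(\sigma+c)$, and apply Lemma 2 with $z=1/(c^2\gamma)$. Then $z\sigma^2=\gamma/(1-\gamma)^2$, so Lemma 2(c) gives $m\ge\gamma$.

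The function $K(v):=E\{G(U+v)h(U)\}$ belongs to $C_b^1$. By Lemma 2(a) and $Ek(U)=0$,

$$K(v)-m\bar G(v)=\operatorname{cov}\{G(U+v),h(U)\},\qquad K'(v)=\operatorname{cov}\{G(U+v),k(U)\}.$$

These are bounded in absolute value by $D(v)\operatorname{sd}h(U)$ and $D(v)\operatorname{sd}k(U)$, respectively. The triangle inequality and (6) give

$$m\operatorname{sd}\bar G(V)\le\{\operatorname{sd}h(U)+c\operatorname{sd}k(U)\}\sqrt{\mathcal E}.$$

By Cauchy–Schwarz and Lemma 2(b), the square of the term in braces is at most $(1+c^2z)m(1-m)$. Hence

$$\operatorname{var}\bar G(V)\le\Big(1+\frac1\gamma\Big)\Big(\frac1m-1\Big)\mathcal E\le\Big(\frac1{\gamma^2}-1\Big)\mathcal E .$$

Since $\operatorname{var}G(U+V)=\operatorname{var}\bar G(V)+\mathcal E$, this is (7).

For general log-concave $U$, let $U_n$ have the law of $U+N/n$ conditioned to lie in $[-n,n]$, where $N$ is an independent standard normal variable. Each $U_n$ satisfies the conditions of Lemma 2. Moreover, $U_n\to U$ in distribution and $\operatorname{var}U_n\to\sigma^2$. For $G\in C_b^1$, the first two moments of $G(U_n+v)$ converge for each $v$, so (7) passes to the limit by bounded convergence.

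Both sides of (7) are continuous in $G$ for the $L_2$ norm under the law of $U+V$, and $C_b^1$ is dense in that space. This proves (7) in general. The last assertion follows from Lemma 1. □

**Proof of Theorem 2.** By (3), $E\{g(Y)\mid X\}=G\{\mu(X)\}$, where $G(v):=Eg(v+\epsilon)$. Therefore, for every set $s$,

$$\phi_s(g)=E\operatorname{var}\big[G\{\mu(X)\}\mid X_{(-s)}\big]. \tag{13}$$

Taking expectations shows that the constant variances in (A1) and (A2) are $\phi_s$ and $\phi_{s\cup t}-\phi_s$.

(a) Conditionally on $X_{(-s)}$, apply Theorem 1 to the function $g$, with $U=\epsilon$ and $V=\mu(X)$. The ratio of their variances is $r=\psi_s/(1-R^2)$. Writing $N:=E\operatorname{var}\{g(Y)\mid X\}$ and averaging over $X_{(-s)}$,

$$N+\phi_s(g)=E\operatorname{var}\{g(Y)\mid X_{(-s)}\}\le B(r)N .$$

Thus $\phi_s(g)\le\{1-1/B(r)\}\{N+\phi_s(g)\}\le\{1-1/B(r)\}\operatorname{var}g(Y)$.

For the remaining parts, work conditionally on $X_{(-(s\cup t))}$, and set

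$$U=\mu(X)-\mu_s(X),\qquad V=\mu_s(X),\qquad r=(\psi_{s\cup t}-\psi_s)/\psi_s .$$

(b) Rescale so that, given $X_t$, the variable $U$ has mean zero and variance one. Then $V$ has variance $r$. A log-concave density $f$ with mean zero and variance one satisfies $f\le1$ and $1/e\le F(0)\le1-1/e$ (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5). On $[-1/4,1/4]$, both $F$ and $1-F$ are therefore at least $1/e-1/4$. By Lemma 1, the conditional density $f$ of $U$ is at least $1/10$ on this interval.

Let $w(x):=3(1-16x^2)_+$, so that $\int w=1$, $\int w^2=12/5$ and $\int(w')^2=96$. By density, we may assume $G\in C_b^1$. Put $K(v):=\int G(v+x)w(x)\,dx$ and $T:=G(U+V)$. Given $X_t$, the quantities $K(V)-E(T\mid X_t)$ and $K'(V)$ are the covariances of $T$ with $w(U)/f(U)$ and $-w'(U)/f(U)$. These two weights have conditional variances at most 23 and 960.

With $\mathcal E:=E\operatorname{var}(T\mid X_t)$, it follows that $E\{T-K(V)\}^2\le24\mathcal E$. By Lemma 1, $\operatorname{var}K(V)\le3840\,r\mathcal E$. Hence

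$$\operatorname{var}T\le\big(\sqrt{24}+\sqrt{3840\,r}\big)^2\mathcal E\le3864(1+r)\mathcal E .$$

Averaging over $X_{(-(s\cup t))}$ and using (13) proves (b).

(c) Under (A3), $U$ is conditionally independent of $X_t$, and hence of $V$. Thus $\operatorname{var}\{G(U+V)\mid X_t\}=\operatorname{var}\{G(U+V)\mid V\}$. Apply Theorem 1, average over $X_{(-(s\cup t))}$, and use (13). □

**Proof of Corollary 1.** Every $U_s$ is log-concave, so (A1)–(A3) hold for all disjoint $s$ and $t$. Also, $\psi_{s\cup t}=\psi_s+\psi_t$.

Part (a) is Theorem 2(a). Its second assertion follows on taking $s=\{1,\ldots,p\}$ and using $B(r)\le5(1+r)$. Part (b) is Theorem 2(c) with $t$ the complement of $s$. Part (c) follows from Theorem 2(c) and $\psi_t(g)\le\psi_{s\cup t}(g)$.

For (d), applying (c) to $\tilde g$ gives $(\psi_t/\psi_s)^{1/2}\ge(\sqrt\kappa-1)/2$. Applying (c) to $g$, with $s$ and $t$ exchanged, then gives

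$$\psi_s(g)\le\Big(1+\frac4{\sqrt\kappa-1}\Big)^2\psi_t(g).\qquad\square$$

**Proof of Theorem 3.** For $-1/\{2\max(\beta_0,\beta_2)\}<\lambda<1/(2\beta_1)$, the exponential moment generating function gives

$$1-q_1=\Big(\frac{\beta_1\lambda}{1-\beta_1\lambda}\Big)^2,\qquad1-q_j=\Big(\frac{\beta_j\lambda}{1+\beta_j\lambda}\Big)^2\quad(j=0,2).$$

As $\lambda\uparrow1/(2\beta_1)$, we have $q_1\to0$ and $1-q_j\to1/B(\beta_1^2/\beta_j^2)$ for $j=0,2$. Let $L:=1-1/B(\beta_1^2/\beta_0^2)>0$. By (5),

$$\psi_1(g_\lambda)\to L,\qquad R^2(g_\lambda)\to L,\qquad\psi_2(g_\lambda)\to L/B(\beta_1^2/\beta_2^2).$$

Since $\psi_1:\psi_2:(1-R^2)=\beta_1^2:\beta_2^2:\beta_0^2$, these limits give the three equalities.

Taking $\beta_1=2\beta_2$ attains the constant 5 in (b). Taking $\beta_1=2\beta_0$ and then letting $\beta_2\downarrow0$ attains it in (a).

For (d), let $\beta_0\le\beta_2$ and $r=\beta_1^2/\beta_2^2$. The ratio

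$$\frac{\psi_1(g_\lambda)}{\psi_2(g_\lambda)}=r\Big(\frac{1+\beta_2\lambda}{1-\beta_1\lambda}\Big)^2,$$

with $g_0$ the identity, increases continuously from $1/B(1/r)$ to $B(r)$ over the range of $\lambda$. For any $r>(\sqrt\kappa-1)^2/4$, it takes the value $\kappa$ and has infimum $1/B(1/r)$. Letting $r\downarrow(\sqrt\kappa-1)^2/4$ gives the constant in (d). □

**Proof of Lemma 3.** By a change of sign and truncation, we may assume that $g$ is bounded and nondecreasing. Condition on $X_{(-(s\cup t))}$, and let $Q_1,Q_2$ be the quantile functions of $U_{s\setminus t},U_{t\setminus s}$. Let $T(x,y)$ be the conditional mean of $g(Y)$ when these two variables equal $Q_1(x)$ and $Q_2(y)$.

The function $T$ is a nondecreasing function of $Q_1(x)+Q_2(y)$. Since $Q_1-Q_2$ is nondecreasing, $T(x,y)\ge T(y,x)$ for $x>y$. The functions

$$m_1(x):=\int_0^1T(x,y)\,dy,\qquad m_2(x):=\int_0^1T(y,x)\,dy$$

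are bounded and nondecreasing. Moreover,

$$D(v):=\int_v^1(m_1-m_2)=\int_v^1\!\!\int_0^v\{T(x,y)-T(y,x)\}\,dy\,dx\ge0,$$

with $D(0)=D(1)=0$. Integration by parts gives

$$\int_0^1(m_1^2-m_2^2)=\int_0^1D\,d(m_1+m_2)\ge0 .$$

The average of the left side over $X_{(-(s\cup t))}$ is

$$E\big[E\{g(Y)\mid X_{(-t)}\}^2\big]-E\big[E\{g(Y)\mid X_{(-s)}\}^2\big]=\phi_s(g)-\phi_t(g).\qquad\square$$

**Proof of Theorem 4.** We have $\psi_s>\psi_t$ exactly when $\|\beta_{s\setminus t}\|>\|\beta_{t\setminus s}\|$. For single identically distributed features, and for groups of normal features, $U_{s\setminus t}$ and $U_{t\setminus s}$ are distributed as these two multiples of $X_1$. Lemma 3 then excludes a reversal.

Conversely, suppose that disjoint sets $s$ and $t$ are not reversible, and choose $\beta$ with $\|\beta_s\|=\|\beta_t\|>0$. Multiplying $\beta_s$ by $1+\delta$ or $1-\delta$ breaks the tie in either direction. By (5), the absence of a reversal implies

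$$q_s\{(1+\delta)\lambda\}\le q_t(\lambda)\le q_s\{(1-\delta)\lambda\}$$

for all $\delta\in(0,1)$ and all $\lambda$ in a fixed neighborhood of zero. Letting $\delta\downarrow0$ gives $q_s=q_t$ there. If $\kappa_n$ denotes the $n$th cumulant, then

$$-\log q_s(\lambda)=\sum_{n\ge2}(2^n-2)\,\kappa_n(U_s)\frac{\lambda^n}{n!}.$$

Thus $U_s$ and $U_t$, which both have mean zero, have the same cumulants. Their moment generating functions are finite near zero, so they have the same law. Taking $s$ and $t$ to be singletons proves (a).

For (b), the features are identically distributed by (a). Take $s=\{1\}$, $t=\{2,3\}$ and $\beta=(\sqrt2,1,1,0,\ldots,0)$. Equality of cumulants gives $2^{n/2}\kappa_n(X_1)=2\kappa_n(X_1)$. All cumulants of order $n\ge3$ therefore vanish, and $X_1$ is normal. □
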